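# Unbiased elementary effects for total partial variances and the limits of the Monte Carlo gain from derivative based criteria

Claude

*Autonomous unpublished manuscript*

**Keywords:** Global sensitivity analysis; Total sensitivity index; Elementary effect; Derivative based global sensitivity measure; Minimax lower bound

**Abstract.** Monte Carlo estimates of derivative based importance criteria can converge much faster than the usual estimates of total sensitivity indices. We study how large this gain can be when the indices are estimated as well as possible. For $n$ independent inputs with finite variances, a design with $n+1$ model runs is constructed whose scaled squared elementary effects are unbiased for all $n$ total partial variances. Suppose that the model is monotone and absolutely continuous in a normal input, and that the squared derivative has relative variance at most $r$. Then the new estimator has relative variance at most $\Psi(r)$, an explicit function with $\Psi(r)\sim 5r/4$ as $r\to0$ and $\Psi(r)=4(1+r)^3/27$ for $r\ge3.1$. In the worst case over these models, with no regularity in the other inputs, no algorithm is asymptotically better, even if it uses the derivative. The corresponding worst case has order $r(1+r)^4$ for a uniform input and $s+s^2r(1+r)^2$ for a group of $s\ge2$ normal inputs. Without monotonicity it is infinite.

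## 1. Introduction

An importance measure is useful only if it can be computed with an affordable number of model runs. Let $f(x_1,\dots,x_n)$ be a model with independent random inputs. The impact of $x_i$ is described by the total partial variance $D_i^{tot}$. Derivative based criteria, such as $\nu_i=E(\partial f/\partial x_i)^2$, provide only bounds for it. Their attraction is that they often need much smaller samples [3,4].

Sobol' and Kucherenko [1, Section 6] quantified this gain for models that are linear in a uniform input. They showed that the standard estimator of $D_i^{tot}$ needs between 2 and 7 times as many trials as their criterion $\tau_i$, and that the gain of $\nu_i$ can be arbitrarily large. They also reported that the first comparison does not carry over to the powers $x_i^k$, $k\ge2$. These comparisons concern one particular estimator of $D_i^{tot}$. They leave open how much of the gain remains against the best estimator, and what happens for nonlinear models.

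In the present paper both questions are answered for models that are monotone in the inputs under study. We first construct a random step for which the scaled squared elementary effect has expectation exactly $D_i^{tot}$, for every $f\in L_2$. On linear models it has the same relative variance as the estimator of $\nu_i$, so the gain found in [1] disappears. For a monotone model and a normal input we then find the largest gain exactly, as a function of the relative variance $r$ of the squared derivative. It tends to $5/4$ as $r\to0$ and grows like $4r^2/27$. The lower bounds are asymptotic in the sample size, hold for all adaptive algorithms, and concern classes with no regularity in the remaining inputs.

Section 2 fixes the notation and Section 3 introduces the estimator. Sections 4 and 5 give the matching upper and lower bounds. Section 6 shows that monotonicity cannot be dropped. Section 7 treats $\nu_i$ for a uniform input, and Section 8 treats groups of normal inputs. Conclusions follow. Appendix A constructs the step for asymmetric distributions.

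Elementary effects are due to Morris [6]. Radial designs, in which all steps start from one point, were used for both screening and total indices in [7]. The variance of total index estimators has been reduced by control variates [8], and by control variates combined with importance sampling [9]. These methods need an approximation of the model or a pilot sample, whereas our step depends only on the input distribution. The mean value theorem was applied to formula (2.1) below in [2]. The coupling in Theorem 2 is the zero bias construction of Goldstein and Reinert [10], and the resulting bound $D_i^{tot}\le EY_i$ is a known weighted Poincaré inequality [4,11,12]. To our knowledge, the design with a common starting point and the bounds of Sections 4–8 are new.

## 2. Total partial variances and their estimation

### 2.1. Integral formula

The input $x_i$ has distribution $\mu_i$, mean $m_i$ and variance $0<\sigma_i^2<\infty$. Split the inputs as $x=(y,z)$. The functions $f(\cdot,z)$ are called the *sections* of $f$. For $f\in L_2$,

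$$D_y^{tot}=E\operatorname{Var}(f\mid z)=\tfrac12E\,[f(y',z)-f(y,z)]^2, \tag{2.1}$$

where $y'$ is an independent copy of $y$ [1,5]. The total index is $S_y^{tot}=D_y^{tot}/\operatorname{Var}f$. Derivative based bounds have the same denominator, so, as in [1], we compare only numerators. Until Section 8, $y=(x_i)$. We write $\partial_if=\partial f/\partial x_i$.

### 2.2. Sample sizes

The relative variance of a random variable $X$ is $\operatorname{rv}(X)=\operatorname{Var}X/(EX)^2$. A relative standard error $\delta$ requires $\operatorname{rv}(X)/\delta^2$ independent trials. Ratios of relative variances are therefore ratios of sample sizes.

### 2.3. Arbitrary algorithms

An algorithm with $N$ queries chooses $N$ values of $z$, possibly adaptively and at random. For each of them it receives the *whole section* $f(\cdot,z)$. It then returns a number $T$. This covers every method that evaluates $f$ and its derivatives in $y$ at $N$ points. For a class $F$ of models with $D_y^{tot}>0$, put

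$$R_N(F)=\inf_T\ \sup_{f\in F}E\left(T/D_y^{tot}-1\right)^2 .$$

In all statements about $R_N$ we assume that some variable in $z$ has a continuous distribution. Models are only required to be measurable in $z$.

## 3. The estimator $Z_i$

Let $w:\mathbb R^2\to[0,1]$ be a measurable function such that, almost everywhere with respect to $\mu_i$,

$$w(t,t')+w(t',t)=1,\qquad \int w(t,t')(t'-t)^2\mu_i(dt')=\sigma_i^2 . \tag{3.1}$$

Draw $x$ from the input distribution. Then draw $x_i^*$ from the probability distribution

$$\sigma_i^{-2}\,w(x_i,t')(t'-x_i)^2\mu_i(dt').$$

Almost surely $x_i^*\ne x_i$. Define

$$e_i=\frac{f(x_i^*,z)-f(x)}{x_i^*-x_i},\qquad Z_i=\sigma_i^2e_i^2 . \tag{3.2}$$

The same point $x$ serves for all $i$. Thus $Z_1,\dots,Z_n$ cost $n+1$ runs, as does one finite difference gradient.

**Theorem 1.** *A function $w$ satisfying (3.1) exists for every $\mu_i$ with finite positive variance. For every $f\in L_2$,*

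$$EZ_i=D_i^{tot}.$$

Let $u=x_i+\theta(x_i^*-x_i)$, where $\theta$ is uniform on $(0,1)$ and independent of everything else. Put

$$Y_i=\sigma_i^2\,[\partial_if(u,z)]^2 .$$

We call a section absolutely continuous if it is so on all compact subintervals of the convex hull of the support of $\mu_i$.

**Theorem 2.** *The variable $u$ is independent of $z$ and has density*

$$q(v)=\sigma_i^{-2}\int_{t>v}(t-m_i)\,\mu_i(dt).$$

*If the sections of $f$ are absolutely continuous and $EY_i<\infty$, then*

$$e_i=E\,[\partial_if(u,z)\mid x,x_i^*]. \tag{3.3}$$

*Consequently $E\Phi(Z_i)\le E\Phi(Y_i)$ for every nondecreasing convex function $\Phi$.*

For a normal input, $q$ is the density of $x_i$ itself, so $Y_i$ is the crude Monte Carlo estimator of $\sigma_i^2\nu_i$. For an input uniform on $[0,1]$, $q(v)=6v(1-v)$, and $EY_i$ is the criterion $\frac12\int x_i(1-x_i)(\partial_if)^2dx$ discussed in [4].

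**Proof of Theorem 1.** Shift the input so that $m_i=0$. If $\mu_i$ is symmetric, take

$$w(t,t')=\frac{t'^2}{t^2+t'^2},\qquad w(0,0)=\tfrac12 .$$

The term $-2tt'w(t,t')$ is odd in $t'$, so the integral in (3.1) equals $\int t'^2\mu_i(dt')=\sigma_i^2$. Asymmetric distributions are treated in Appendix A.

Let $H(t,t')\ge0$ be symmetric. Interchanging $t$ and $t'$ and using the first condition in (3.1), we get

$$EH(x_i,x_i^*)=\frac1{2\sigma_i^2}\iint H(t,t')(t'-t)^2\mu_i(dt)\mu_i(dt'). \tag{3.4}$$

For fixed $z$, the estimator $Z_i$ is a symmetric function of $(x_i,x_i^*)$. Applying (3.4) and averaging over $z$ gives (2.1). $\square$

**Proof of Theorem 2.** Independence is clear. For a Borel function $\chi\ge0$, apply (3.4) to $H(t,t')=(t'-t)^{-1}\int_t^{t'}\chi(v)\,dv$. This shows that $u$ has density

$$\sigma_i^{-2}\iint_{t<v<t'}(t'-t)\,\mu_i(dt)\mu_i(dt').$$

Write $t'-t=(t'-m_i)-(t-m_i)$. Since $\int(t-m_i)\mu_i(dt)=0$, the density equals $q(v)$ whenever $v$ is not an atom. Formula (3.3) is the fundamental theorem of calculus. The last assertion follows from Jensen's inequality. $\square$

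For symmetric inputs the step is easy to sample. Draw $v$ from the distribution of $|x_i-m_i|$ reweighted by $v^2$. With $t=x_i-m_i$, set

$$x_i^*=m_i\pm v\quad\text{with probabilities}\quad\frac{(v\mp t)^2}{2(v^2+t^2)} .$$

For the uniform distribution on $[0,1]$, $v$ is half the cube root of a uniform random number. For a normal distribution, $v/\sigma_i$ is the length of a three-dimensional standard normal vector.

### 3.1. Example

Consider the models $f=\alpha(z)x_i^k+\beta(z)$ of [1], with $x_i$ uniform on $[0,1]$, and put $\lambda=E\alpha^4/(E\alpha^2)^2$. Recall that $\tau_i=\frac16E[(1-3x_i+3x_i^2)(\partial_if)^2]$. Direct integration gives the following relative variances, with coefficients rounded to three decimals.

| Estimator | $k=1$ | $k=2$ |
|---|---|---|
| $D_i^{tot}$ by (2.1) | $2.4\lambda-1$ | $2.571\lambda-1$ |
| $\tau_i$ | $1.2\lambda-1$ | $2.763\lambda-1$ |
| $\nu_i$ | $\lambda-1$ | $1.8\lambda-1$ |
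| $D_i^{tot}$ by $Z_i$ | $\lambda-1$ | $1.243\lambda-1$ |

In both cases $D_i^{tot}$ needs no more trials than either derivative based criterion.

## 4. Variances: $Z_i$ versus $Y_i$

Let $F(r)$, $r\ge0$, be the class of models $f\in L_2$ with absolutely continuous monotone sections, $0<EY_i<\infty$ and $\operatorname{rv}(Y_i)\le r$. The direction of monotonicity may depend on $z$. From now on, $\kappa=1+r$.

Put $a_0=(\sqrt3-1)/2$ and $r_0=(3\sqrt3+1)/2\approx3.098$. For $r\ge r_0$ define

$$\Psi(r)=\frac4{27}(1+r)^3. \tag{4.1}$$

For $0\le r<r_0$ define $\Psi$ parametrically:

$$r=\frac{(1-2a)(1+8a)}{4a^2(1-a)},\qquad \Psi(r)=\frac{4a(1-2a)(2+a)^2}{(4a-1)^2},\qquad a_0<a\le\tfrac12 . \tag{4.2}$$

The first expression has a negative logarithmic derivative and decreases from $r_0$ to $0$. Hence $\Psi$ is well defined.

**Theorem 3.** *If $f\in F(r)$, then*

$$\operatorname{Var}Z_i\le\tfrac54\operatorname{Var}Y_i\qquad\text{and}\qquad\operatorname{rv}(Z_i)\le\Psi(r).$$

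**Theorem 4.** *For every $\mu_i$ with finite positive variance and every $r\ge0$,*

$$\lim_{N\to\infty}N\,R_N(F(r))=\Psi(r).$$

Thus the sample mean of $Z_i$ is asymptotically minimax for all $r$ at once, although it uses only two values of each section. The largest gain of the derivative based estimator is $\Psi(r)/r$. It tends to $5/4$ as $r\to0$, and it is about $1.62$ at $r=1$ and $19.7$ at $r=10$.

**Proof of Theorem 3.** Put $g=|\partial_if(u,z)|$ and $e=|e_i|$. By monotonicity and (3.3), $e=E[g\mid x,x_i^*]$. Define

$$c(v)=-2v\quad(0\le v\le1),\qquad c(v)=v^4-3v^2\quad(v\ge1).$$

This function is convex. Also $c(v)\le v^4-3v^2$, because $v^4-3v^2+2v=v(v-1)^2(v+2)$. By Jensen's inequality,

$$Ec(e)\le Eg^4-3Eg^2. \tag{4.3}$$

Write $d=2a^2+2a-1$, so that $d=0$ at $a=a_0$. For $1/4<a\le1/2$ and $v\ge0$,

$$(4a-1)v^4\le6a^2(1+2a)v^2+4a^3(2+a)\,c(v)+9a^4. \tag{4.4}$$

Indeed, for $v\ge1$ the right side minus the left side is $(dv^2-3a^2)^2$. For $v\le1$ it is

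$$(v-a)^2\,[9a^2-(4a-1)v(v+2a)]\ \ge\ (v-a)^2(1-a)^2 .$$

Both assertions are unchanged when $f$ is multiplied by a nonzero constant. For the first, normalize so that $Eg^2=3/2$. At $a=1/2$, inequality (4.4) reads $(v^2-\frac32)^2\le\frac54(c(v)+\frac94)$. Hence, by (4.3),

$$\operatorname{Var}(e^2)\le E(e^2-\tfrac32)^2\le\tfrac54E(g^2-\tfrac32)^2=\tfrac54\operatorname{Var}(g^2).$$

For the second, normalize so that $Eg^2=3/(2\kappa)$, and put $M=Ee^2>0$. Since $Eg^4\le\kappa(Eg^2)^2$, inequality (4.3) gives

$$Ec(e)\le-\frac9{4\kappa}. \tag{4.5}$$

*Case $r<r_0$.* Take $a$ from (4.2) and put

$$P=4a^2(1-a)\kappa=1+6a-12a^2-4a^3 .$$

From (4.4) and (4.5) we get $(4a-1)Ee^4\le2LM-C$, where

$$L=3a^2(1+2a),\qquad C=\frac{9a^3(2+a)}\kappa-9a^4=\frac{9a^4(4a-1)(1+2a)}P>0 .$$

Since $2LM-C\le L^2M^2/C$,

$$\frac{Ee^4}{M^2}\le\frac{(1+2a)P}{(4a-1)^2}=1+\Psi(r). \tag{4.6}$$

*Case $r\ge r_0$.* Take $a=3/(2\kappa)\le a_0$ and $A=2a^2+1/a$. Then

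$$v^4\le Av^2+c(v)+a-a^4\qquad(v\ge0).$$

For $v\le1$ the difference of the two sides is $(v-a)^2[1/a-(v+a)^2]$, which is nonnegative because $a(1+a)^2<1$. For $v\ge1$ it is $(A-3)v^2+a-a^4$, and $A-3=-(1-a)d/a\ge0$. Now (4.5) gives

$$Ee^4\le A\Big(M-\frac{a^2}2\Big)\le\frac{AM^2}{2a^2}=\Big(1+\frac1{2a^3}\Big)M^2=(1+\Psi(r))M^2.\qquad\square$$

Theorem 4 is proved in the next section.

## 5. Lower bound

Let $\varphi_0,\varphi_1$ be functions of $y$ with finite variances $V_0\ne V_1$. Divide the range of $z$ into $K$ cells of equal probability. A *two-section model* equals either $\varphi_0(y)$ or $\varphi_1(y)$ on each cell. If the fraction of cells carrying $\varphi_1$ is $p$, then

$$D_y^{tot}=V(p):=(1-p)V_0+pV_1 .$$

**Lemma.** *Let $0<p<1$. Suppose that, for every $K$, the class $F$ contains all these models whose fraction lies in a fixed neighbourhood of $p$. Then*

$$\liminf_{N\to\infty}N\,R_N(F)\ \ge\ \rho:=\frac{p(1-p)(V_1-V_0)^2}{V(p)^2}.$$

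**Proof.** We use the standard device of averaging over random models. Take a closed interval $I\subset(0,1)$ centred at $p$ and contained in the neighbourhood. Draw $\tilde p$ from a smooth density on $I$ that vanishes at the endpoints and has finite Fisher information $J$. Give each cell the section $\varphi_1$ independently with probability $\tilde p$, and let $\bar p$ be the resulting fraction.

Fix an algorithm. Clipping $T$ to the interval between $V_0$ and $V_1$ does not increase its error on these models, so assume that this is done. The queries uncover at most $N$ cells. Hence $T$ can be simulated from $N$ independent Bernoulli$(\tilde p)$ observations and independent random numbers.

The van Trees inequality [13] states that the Bayes mean squared error of any estimator of $\tilde p$ is at least the reciprocal of the sum of $J$ and the mean Fisher information of the sample. Therefore

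$$E(T-V(\tilde p))^2\ge B:=\frac{(V_1-V_0)^2}{N\max_{v\in I}\frac1{v(1-v)}+J}.$$

As $K\to\infty$, we have $E(\bar p-\tilde p)^2\to0$ and $\Pr(\bar p\notin I)\to0$. All the quantities are bounded, so

$$E\big[(T-V(\bar p))^2\,\mathbf 1_{\bar p\in I}\big]\ge B-o(1).$$

On the event $\bar p\in I$ the model belongs to $F$. Thus $R_N(F)\ge B/\max_IV^2$. Let $N\to\infty$, and then shrink $I$ to $p$. $\square$

We shall use the staircase function

$$h_a(v)=\int_0^v\mathbf 1\{\text{the fractional part of }t/\eta\text{ is less than }a\}\,dt,\qquad 0<a\le1,\quad \eta>0 .$$

It is nondecreasing, its slope is 0 or 1, and $|h_a(v)-av|\le\eta$. If a random variable $U$ has a density, then $\Pr(h_a'(U)=1)\to a$ as $\eta\to0$. This is clear for step densities and follows in general by $L_1$ approximation.

**Proof of Theorem 4.** Theorems 1 and 3 give $NR_N(F(r))\le\Psi(r)$. For the converse we may assume $r>0$.

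Take $\varphi_0=h_a(x_i)$ and $\varphi_1=\sqrt b\,x_i$, and put $\gamma=p/(1-p)$. As $\eta\to0$, we have $V_0\to\sigma_i^2a^2$, while $V_1=\sigma_i^2b$. Therefore

$$1+\operatorname{rv}(Y_i)\to\frac{(1+\gamma)(a+\gamma b^2)}{(a+\gamma b)^2},\qquad 1+\rho\to\frac{(1+\gamma)(a^4+\gamma b^2)}{(a^2+\gamma b)^2}. \tag{5.1}$$

Since $\operatorname{rv}(Y_i)$ is continuous in $p$, the Lemma applies for small $\eta$ whenever the first limit is less than $\kappa$ and $b\ne a^2$.

*Case $r<r_0$.* For $a_0<a<1/2$, let $d$ and $P$ be the polynomials in $a$ from Section 4, and take

$$b=\frac{3a^2}d,\qquad\gamma=\frac{d^2}{9a(1-2a)} .$$

Then $b>a^2$, and

$$1+\gamma=\frac{(1-a)P}{9a(1-2a)},\qquad a+\gamma b^2=\tfrac32(a+\gamma b)=\frac{a(1-a)^2}{1-2a},$$

$$a^2+\gamma b=\frac{a(1-a)(4a-1)}{3(1-2a)},\qquad a^4+\gamma b^2=\frac{a^3(1-a)(1+2a)}{1-2a}.$$

The limits in (5.1) are thus $P/(4a^2(1-a))$ and $(1+2a)P/(4a-1)^2$. Let $a$ decrease to the value that corresponds to $r$ in (4.2). The first limit tends to $\kappa$ from below. By (4.6), the second tends to $1+\Psi(r)$.

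*Case $r\ge r_0$.* Take $a=3/(2\kappa)$ and $\gamma=\xi/b^2$ with $0<\xi<a/2$. As $b\to\infty$, the limits in (5.1) tend to $(a+\xi)/a^2<\kappa$ and to $1+\xi/a^4$. As $\xi\to a/2$, the latter tends to $1+1/(2a^3)=1+\Psi(r)$. $\square$

## 6. Counterexample

Drop monotonicity from the definition of $F(0)$. Let $\varphi_1=x_i$, and let $\varphi_0$ be the distance from $x_i$ to the nearest multiple of $\eta$. Like the factors of the $g$-function in [1], both have a derivative of constant absolute value. Every two-section model has $Y_i=\sigma_i^2$ almost surely, so one trial gives the derivative based criterion exactly.

As $\eta\to0$, however, $V_0\to0$ and $\rho\to(1-p)/p$. Since $p$ can be arbitrarily small, the Lemma gives $NR_N\to\infty$. No bound in terms of $r$ is possible for general models.

## 7. Uniformly distributed input: $\nu_i$ versus $D_i^{tot}$

In [1] the input is uniform on $[0,1]$, and the derivative is sampled at $x_i$ rather than at $u$. Let $F^0(r)$ be defined like $F(r)$, with $[\partial_if(x)]^2$ in place of $Y_i$.

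**Theorem 5.** *Let $x_i$ be uniform on $[0,1]$. For $f\in F^0(r)$,*

$$\operatorname{rv}(Z_i)\le854\,r(1+r)^4,$$

*and, if $r<5/6$,*

$$\operatorname{rv}(Z_i)\le\frac{15}8\,r\,\big(1-\sqrt{6r/5}\,\big)^{-4}.$$

*Conversely, $\liminf_{N\to\infty}NR_N(F^0(r))\ge r(1+r)^4/512$.*

The unbounded gain of $\nu_i$ in [1] occurs as $r\to0$. In this limit the gain over $Z_i$ is at most $15/8$, uniformly over monotone models.

**Proof.** Put $g=|\partial_if(x)|$ and normalize so that $Eg^2=1$. Since $q\le3/2$, Theorem 3 gives

$$\operatorname{Var}(12Z_i)\le\tfrac54E\,[q(x_i)(g^2-1)^2]\le\tfrac{15}8r. \tag{7.1}$$

It remains to bound $D_i^{tot}$ from below.

We have $E(g-1)^2\le E(g^2-1)^2\le r$, $Eq(x_i)=1$ and $Eq(x_i)^2=6/5$. For $r<5/6$, the Cauchy–Schwarz inequality gives

$$12D_i^{tot}\ge(E|e_i|)^2=(E[q(x_i)g])^2\ge\big(1-\sqrt{6r/5}\,\big)^2 .$$

With (7.1), this proves the second bound.

For the first, use Hoeffding's formula for a monotone absolutely continuous function on $[0,1]$:

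$$\operatorname{Var}\varphi=\iint\min(v,v')\,(1-\max(v,v'))\,|\varphi'(v)|\,|\varphi'(v')|\,dv\,dv' .$$

Let $\delta=1/(8\kappa)$ and $G=\{\delta\le x_i\le1-\delta\}$. The kernel is at least $\delta/2$ on $[\delta,\frac12]^2$ and on $[\frac12,1-\delta]^2$. Hence $\operatorname{Var}\varphi\ge\frac\delta4(\int_\delta^{1-\delta}|\varphi'|)^2$. Averaging over $z$ gives

$$D_i^{tot}\ge\frac\delta4\,(Eg\mathbf 1_G)^2 .$$

Further, $Eg^2\mathbf 1_{G^c}\le\sqrt{2\delta\kappa}=1/2$. By Hölder's inequality,

$$(Eg\mathbf 1_G)^2\ge\frac{(Eg^2\mathbf 1_G)^3}{Eg^4}\ge\frac1{8\kappa}.$$

Thus $D_i^{tot}\ge1/(256\kappa^2)$, and (7.1) proves the first bound.

For the lower bound let $r>0$. Apply the Lemma with $\varphi_0=\min(x_i,a)$, $\varphi_1=\sqrt b\,x_i$ and $p=\xi/b^2$, where $1/\kappa<a\le1$ and $0<\xi<\kappa a^2-a$. Here $V_0=a^3(4-3a)/12$ and $V_1=b/12$. As $b\to\infty$,

$$1+\operatorname{rv}\big([\partial_if(x)]^2\big)\to\frac{a+\xi}{a^2}<\kappa,\qquad\rho\to\frac{\xi}{a^6(4-3a)^2}.$$

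Letting $\xi\to\kappa a^2-a$ gives the lower bound $(\kappa a-1)/(a^5(4-3a)^2)$. For $\kappa\le2$, take $a=1$ to get $r\ge r\kappa^4/16$. For $\kappa>2$, take $a=2/\kappa$ to get at least $\kappa^5/512$. $\square$

## 8. Groups of normally distributed variables

Let $y=(y_1,\dots,y_s)$ consist of $s\ge2$ normal inputs, which we standardize. The derivative based estimator is $Y=|\nabla_yf(x)|^2$. Its mean is the sum of the criteria $\nu_j$ over the group, and it bounds $D_y^{tot}$ from above. Let $F_s(r)$ be the class of models $f\in L_2$ whose sections are locally Lipschitz and nondecreasing in each $y_j$, with $0<EY<\infty$ and $\operatorname{rv}(Y)\le r$.

**Theorem 6.** *Let $s\ge2$, $r\ge0$ and $\Lambda=s+s^2r(1+r)^2$. Then*

$$\frac\Lambda{23}\le\liminf_{N\to\infty}NR_N(F_s(r))\le\limsup_{N\to\infty}NR_N(F_s(r))\le2\Lambda .$$

Unlike $\Psi$, the quantity $\Lambda$ does not vanish at $r=0$. For groups, therefore, the derivative based criterion can have an unbounded gain over every algorithm, even on monotone models.

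**Proof.** *Upper bound.* Let $\tilde y=\theta y+\sqrt{1-\theta^2}\,y'$, with $\theta$ uniform on $(0,1)$ and independent of $x$ and $y'$. We use the Gaussian covariance identity [14]:

$$\operatorname{Var}\varphi(y)=E[\nabla\varphi(y)\cdot\nabla\varphi(\tilde y)]$$

for locally Lipschitz $\varphi$ with a square integrable gradient. It shows that $W=\nabla_yf(y,z)\cdot\nabla_yf(\tilde y,z)$, which needs one section, is unbiased for $D_y^{tot}$.

By monotonicity, $0\le W\le\bar Y:=(Y+\tilde Y)/2$, where $\tilde Y=|\nabla_yf(\tilde y,z)|^2$ has the same distribution as $Y$. Hence

$$EW^2\le EW\,EY+E[W(\bar Y-EY)]\le D_y^{tot}EY+\tfrac12EW^2+\tfrac12\operatorname{Var}Y,$$

so $EW^2\le2D_y^{tot}EY+\operatorname{Var}Y$.

Project each section on the linear functions, and then use monotonicity and Hölder's inequality. This gives

$$D_y^{tot}\ge|E\nabla_yf|^2\ge\frac1s\Big(E\sum_j\frac{\partial f}{\partial y_j}\Big)^2\ge\frac{(E\sqrt Y)^2}s\ge\frac{EY}{s\kappa}.$$

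Thus $\operatorname{rv}(W)\le2s\kappa+s^2r\kappa^2\le2\Lambda$.

*Lower bound.* Let $\bar y=(y_1+\dots+y_s)/s$ and

$$\psi(y)=\min_\ell\ \max_j\,(y_j-\ell_j),$$

where $\ell$ runs over the vectors in $\varepsilon\mathbb Z^s$ with zero sum. The function $\psi$ is Lipschitz and nondecreasing in each variable, and

$$\bar y\le\psi(y)\le\bar y+\varepsilon .$$

The left inequality holds because a maximum is at least the mean. For the right one, round each $y_j-\bar y$ down to a multiple of $\varepsilon$, and then raise one coordinate to restore the zero sum.

On a bounded set only finitely many $\ell$ matter. Hence, near almost every point, $\psi$ coincides with one of the functions $y_j-\ell_j$. It follows that $|\nabla\psi|=1$ almost everywhere and that $\psi(y)$ has a density. Also $\operatorname{Var}\psi\to1/s$ as $\varepsilon\to0$.

First apply the Lemma with $\varphi_0=\psi$, $\varphi_1=y_1$ and $p=1/(s+1)$. All these models have $Y=1$ almost surely. As $\varepsilon\to0$,

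$$\rho\to\frac{(s-1)^2}{4s}\ge\frac s{16}.$$

For $r>0$, apply the Lemma again with $\varphi_0=h_a(\psi)$, $\varphi_1=\sqrt b\,y_1$ and $p=\xi/b^2$, where $1/\kappa<a\le1$ and $0<\xi<\kappa a^2-a$. Let $\eta\to0$, then $\varepsilon\to0$, then $b\to\infty$. We obtain

$$V_0\to\frac{a^2}s,\qquad 1+\operatorname{rv}(Y)\to\frac{a+\xi}{a^2}<\kappa,\qquad\rho\to\frac{s^2\xi}{a^4}.$$

Let $\xi\to\kappa a^2-a$. For $\kappa\le3/2$, the choice $a=1$ gives $s^2r$. For $\kappa>3/2$, the choice $a=3/(2\kappa)$ gives $4s^2\kappa^3/27$. In both cases the bound is at least $4s^2r\kappa^2/27$.

Finally, the larger of $s/16$ and $4s^2r\kappa^2/27$ is at least $\Lambda/(16+27/4)\ge\Lambda/23$. $\square$

## 9. Conclusions

With a suitable random step, scaled squared elementary effects are unbiased for the total partial variances. The gain of derivative based criteria on models linear in $x_i$ is thus a property of estimator (2.1), and it can be removed without extra model runs.

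For monotone models, the gain that no algorithm can remove is $\Psi(r)/r$ for one normal input and has order $(1+r)^4$ for $\nu_i$ with a uniform input. It can be large only when the derivative based estimator itself has a large relative variance. For nonmonotone models, and for groups of normal inputs, the gain is unbounded even at $r=0$. The constants in Theorems 5 and 6 have not been optimized.

## 10. Practical conclusions

1) If derivatives are computed by finite differences and the model is smooth and monotone in $x_i$, the estimator $Z_i$ is a natural replacement. It costs the same per trial and estimates $D_i^{tot}$ itself.

2) For rough models, $Z_i$ remains unbiased but can be worse than (2.1). A jump inside the range of a uniform input makes its variance infinite.

3) Our comparisons concern numbers of trials. Adjoint differentiation lowers the cost of one trial when $n$ is large [4], and this separate advantage is unaffected.

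## Appendix A. The step for an arbitrary distribution

The problem is a continuous analogue of orienting the edges of a graph with prescribed out-degrees [15]. Omit the index $i$ and assume $m=0$.

Let $\mathcal W$ be the set of measurable $w$ with $0\le w\le1$ and $w(t,t')+w(t',t)=1$. It is convex and weak* compact in $L_\infty(\mu\otimes\mu)$. Put

$$k_w(t)=\int w(t,t')(t'-t)^2\mu(dt').$$

Since $(t'-t)^2$ is integrable, the map $w\mapsto k_w$ is continuous into $L_1(\mu)$ with its weak topology. Its image is therefore convex and weakly compact. By symmetry, $\int k_w\,d\mu=\sigma^2$ for all $w\in\mathcal W$.

Suppose that the constant $\sigma^2$ is not in the image. By the separation theorem there is a bounded measurable function $\chi$ such that

$$\int\chi k_w\,d\mu>\sigma^2\int\chi\,d\mu\qquad\text{for all }w\in\mathcal W. \tag{A.1}$$

After adding a constant we may assume $\chi\ge0$. Choose $w(t,t')=1$, $\frac12$ or $0$ according as $\chi(t)$ is less than, equal to or greater than $\chi(t')$. With $G_v=\{\chi>v\}$,

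$$\int\chi k_w\,d\mu=\frac12\iint\min(\chi(t),\chi(t'))(t'-t)^2\,d\mu\,d\mu=\int_0^\infty\frac12\iint_{G_v\times G_v}(t'-t)^2\,d\mu\,d\mu\ dv .$$

For every measurable set $G$,

$$\frac12\iint_{G\times G}(t'-t)^2\,d\mu\,d\mu=\mu(G)\int_Gt^2\,d\mu-\Big(\int_Gt\,d\mu\Big)^2\le\sigma^2\mu(G).$$

Hence $\int\chi k_w\,d\mu\le\sigma^2\int\chi\,d\mu$, which contradicts (A.1). So some $w\in\mathcal W$ satisfies (3.1). $\square$
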